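# Blind Inference of Katz Centrality Rankings: Sharp Sampling Thresholds under Loss of Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to rank the nodes of an unobserved network by Katz centrality, given only white noise passed through an unknown graph filter. The covariance of such signals keeps the eigenvectors of the graph, but it distorts the eigenvalues and loses the sign of the filter's response. Roddenberry and Segarra asked how this loss of phase can be overcome. We determine the number of signals required, for filters with a positive one-hop response. On sparse graphs with $n$ nodes and degree $\Delta\ge\sqrt n$, the threshold is $\Delta\sqrt n$. On dense graphs it is $n^{5/3}$. Both thresholds are sharp, with no logarithmic gap, and are attained in polynomial time without knowing the filter. The lower bounds hold even for a known first-order filter. Since testing a single edge takes $\Delta^2$ signals, blind Katz ranking is cheaper than topology inference once the degree exceeds $\sqrt n$. Below that degree it saves at most a logarithmic factor.

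## I. Introduction

Centrality measures are computed from the edges of a network, but often only the behavior of the nodes is recorded. Blind inference seeks the centralities directly from such records, in the hope of using less data than a reconstruction of the network would need.

Eigenvector centrality suits this approach. When white noise passes through a graph filter, the covariance of the output has the same eigenvectors as the adjacency matrix, so principal component analysis (PCA) can find the leading one [1]. Katz centrality [2], which runs from the degree ranking to the eigenvector ranking as its parameter grows, also depends on the eigenvalues. The covariance reports only the square of an unknown function of each eigenvalue. Roddenberry and Segarra [1, Sec. VII] posed blind Katz ranking, and this loss of phase in particular, as an open problem.

To see the difficulty, consider opinions formed on a hidden social network. Suppose that the dynamics reverse one pattern of opinions while preserving its amplitude. In the spectrum of the covariance, that pattern looks like background noise. It may nevertheless decide which of two groups is more central. We therefore ask: *How many graph signals are needed to rank nodes by Katz centrality when the phase is lost, and is this fewer than are needed to find the edges?*

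With $n$ nodes and degrees at most $\Delta$, the answer is as follows.

| Regime | Threshold for Katz ranking | Needed to test one edge |
|---|---|---|
| Sparse, $\log n\ll\Delta\le\sqrt n$ | $\Delta^2$, up to a factor $\log n$ | $\Delta^2$ |
| Sparse, $\sqrt n\le\Delta\ll n$ | $\Delta\sqrt n$ | $\Delta^2$ |
| Dense, $\Delta=n$ | $n^{5/3}$ | $n^2$ |

Our algorithms use the entries of the covariance instead of its spectrum. Each entry is a structured background term plus a constant multiple of an edge indicator. Individual entries are buried in sampling noise, but their second and third powers can be estimated on average over large sets of nodes. These moments separate the edges from the background.

### A. Related literature

PCA was analyzed for blind eigenvector centrality in [1], and [3] selects the correct eigenvector when the filter is not low-pass. He and Wai [4], [5] treat colored excitations. Centralities of dense random graphs are described by graphons [6]. We know of no earlier sampling bounds, upper or lower, for blind Katz ranking that improve on recovering the edges.

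Topology inference under an unknown filter was developed in [7], [8]. These methods would give the Katz centralities once the edges were found. Our main results concern sample sizes at which no edge can be found.

Several tools come from elsewhere. Grothendieck's inequality was used algorithmically by Alon and Naor [9], and for community detection by Guédon and Vershynin [10]. Our dense algorithm is a matrix version of Prony's method for fitting two atoms to three moments. The moment comparison in our lower bound follows Cai and Low [11] and Wu and Yang [12]. The closest phenomenon occurs in nonlinear spiked matrix models [13], [14], where a signal first visible at order $k$ must have entrywise size $n^{-1/(2k)}$ relative to the noise. Our dense threshold has this scaling with $k=3$. Those works assume a rank-one signal observed through independent entrywise channels. Here the graph has no rank constraint, the background is unknown, and the noise is that of a sample covariance.

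### B. Contributions and outline

We make three contributions:

1. We give two polynomial-time algorithms that estimate the whole family of Katz rankings under an unknown filter, which need not be low-pass or invertible.
2. We prove non-asymptotic error bounds for them, which give the sampling requirements in the table.
3. We prove matching lower bounds for a known filter that flips one sign.

Sections II and III give the setting and the main theorem. Sections IV and V treat sparse and dense graphs. Section VI proves the lower bounds, and Section VII discusses what remains open.

## II. Preliminaries

### A. General notation

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, $\circ$ for the entrywise product, and $M^{\circ k}$ for an entrywise power. The Euclidean and operator norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. The relation $a\ll b$ means $a/b\to0$ as $n\to\infty$. The relation $a\lesssim b$ hides a constant that depends only on the fixed parameters $L,\kappa,K,\bar\alpha,\beta$ introduced below.

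### B. Graphs and Katz centrality

Let $A$ be the adjacency matrix of a simple undirected graph on $n$ nodes, with all degrees at most a known $\Delta\le n$. Fix $\bar\alpha>0$ and $\beta\in(0,1)$ such that $\bar\alpha\|A\|_2\le(1-\beta)\Delta$. For $\alpha\in[0,\bar\alpha]$, the *Katz centrality* is

$$u^\alpha=\sum_{j\ge1}\alpha^{j-1}(A/\Delta)^j\mathbf 1. \tag{1}$$

For $\alpha>0$ it induces the same ranking as $(I-\alpha A/\Delta)^{-1}\mathbf 1$. For $\alpha=0$ it ranks by degree.

### C. The cut norm

For $n\times n$ matrices, define

$$\langle M,U\rangle=\frac1{n\Delta}\sum_{i\ne j}M_{ij}U_{ij}.$$

The factorization norm $\|U\|_\star$ is the least value of $\max_i\|p_i\|_2\max_j\|q_j\|_2$ over vectors with $U_{ij}=p_i^\top q_j$. We call its dual

$$\|M\|_\square=\max\{\langle M,U\rangle:\|U\|_\star\le1\}$$

the *cut norm*. It ignores the diagonal of $M$. Both quantities are representable by semidefinite programs.

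We have $\|J\|_\star=1$ and $|U_{ij}|\le\|U\|_\star$. Taking tensor products of factors gives $\|U\circ V\|_\star\le\|U\|_\star\|V\|_\star$. Consequently,

$$\|U\circ M\|_\square\le\|U\|_\star\|M\|_\square,\qquad \|M\|_\square\le\frac1{n\Delta}\sum_{i\ne j}|M_{ij}|. \tag{2}$$

Grothendieck's inequality [9] gives

$$\|M\|_\square\le2\max_{s,t\in\{\pm1\}^n}\langle M,st^\top\rangle. \tag{3}$$

## III. Problem Setting

### A. System model

We observe $m$ independent signals

$$y^{(\ell)}=\mathcal H(A/\Delta)\,w^{(\ell)}.$$

The entries of $w^{(\ell)}$ are independent, with mean zero, variance one and subgaussian norm at most $K$. Dividing $A$ by $\Delta$ keeps the total influence of a node's neighbors bounded as the graph grows.

**Assumption 1.** The filter $\mathcal H(x)=\sum_{k\ge0}\gamma_kx^k$ satisfies $(\sum_k|\gamma_k|)^2\le L$ and $2\gamma_0\gamma_1\ge\kappa>0$.

Only $L$ and $\kappa$ are known. The order may be infinite, and the higher coefficients may have either sign. Examples with $a>0$ are $(1+ax)^T$, $e^{ax}$ and, for $a<1$, $(1-ax)^{-1}$.

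Write $\mathcal H(x)^2=\sum_kc_kx^k$ and $c=c_1$, so that $\sum_k|c_k|\le L$ and $c\in[\kappa,L]$. The covariance $C_y=\mathcal H(A/\Delta)^2$ satisfies

$$X:=\Delta(C_y-c_0I)=cA+\Phi,\qquad \Phi=\sum_{k\ge2}c_k\Delta^{1-k}A^k. \tag{4}$$

The background $\Phi$ can be as large as $A$ in operator norm, and it can cancel whole eigenspaces of $cA$.

We consider two classes of graph sequences.

**Sparse graphs.** Let $\chi$ be the largest number of common neighbors of two distinct nodes. A sequence is *sparse* if $\nu:=(\chi+1)/\Delta\to0$. This holds with high probability when edges are independent with probabilities at most $\Delta/(2n)$ and $\log n\ll\Delta\ll n$.

**Dense graphs.** Take $\Delta=n$. For a matrix $W$ with entries in $[0,1]$, let

$$\omega(\delta)=n^{-2}\,\#\{i\ne j:W_{ij}(1-W_{ij})<\delta\}.$$

A sequence is *dense* if there are such matrices with $\|A-W\|_\square\to0$ and $\lim_{\delta\to0}\limsup_n\omega(\delta)=0$. For independent edges with probabilities $W_{ij}$, Hoeffding's inequality and (3) give $\mathbb E\|A-W\|_\square\lesssim n^{-1/2}$. The class therefore includes samples from every graphon with values in $(0,1)$ almost everywhere, such as the circular models of [1].

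### B. Katz centrality ranking

For a strict ordering $\prec$ of the nodes and a resolution $\tau>0$, the *discordance* is

$$\operatorname{disc}_\tau(\prec,\alpha)=n^{-2}\,\#\{(i,j):u^\alpha_j-u^\alpha_i>\tau\text{ but not }i\prec j\}.$$

**Problem 1.** From the signals, compute orderings $\prec_\alpha$ such that $\mathbb E\sup_{\alpha\le\bar\alpha}\operatorname{disc}_\tau(\prec_\alpha,\alpha)\to0$ for every $\tau>0$.

**Theorem 1.** *Under Assumption 1, the following hold.*

1. *For sparse graphs with $\sqrt n\le\Delta\ll n$, Problem 1 is solvable if $m\gg\Delta\sqrt n$ and unsolvable if $m\ll\Delta\sqrt n$.*
2. *For dense graphs, it is solvable if $m\gg n^{5/3}$ and unsolvable if $m\ll n^{5/3}$.*
3. *For sparse graphs with $\log n\ll\Delta\le\sqrt n$, it is solvable if $m\gg\Delta^2\log n$ and unsolvable if $m\ll\Delta^2$.*

*Solvable means that a polynomial-time algorithm succeeds for every sequence of graphs in the class and every sequence of admissible filters. Unsolvable means that no estimator does so, even with Gaussian input, the known filter $\mathcal H(x)=1+12x$, and a single fixed $\alpha\in[0,2]$.*

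The positive statements follow from Lemma 3 and Theorems 2 and 3. The negative statements follow from Theorem 4.

## IV. Warm-up: Sparse Graphs

### A. Entrywise powers of the covariance

We first record the structure of the background.

**Lemma 1.** *We have $c+\|\Phi\|_\star\le L$ and $\|X\|_F^2\le L^2n\Delta$. Each row of $\Phi$ has $\ell_1$-norm at most $L\Delta$, and $|\Phi_{ij}|\le L\nu$ for $i\ne j$.*

*Proof.* Write $\Phi=A\Gamma A/\Delta$ with $\Gamma=\sum_{k\ge2}c_k(A/\Delta)^{k-2}$. Then $\|\Gamma\|_2\le L-c$, and the columns of $A$ have norm at most $\sqrt\Delta$. This proves the first claim. The second follows from $X=A\sum_{k\ge1}c_k(A/\Delta)^{k-1}$. The third holds because $A^k$ has row sums at most $\Delta^k$. For $i\ne j$ and $k\ge2$, writing $A^k=A^{k-2}A^2$ gives

$$(A^k)_{ij}\le\chi\Delta^{k-2}+\Delta(A^{k-2})_{ij}\le(\chi+1)\Delta^{k-2},$$

which proves the last claim. ∎

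Split the signals into three batches of size $\lfloor m/3\rfloor$. Let $X_r$ be $\Delta$ times the average of $yy^\top$ over batch $r$, with its diagonal set to zero. Define

$$M_1=X_1,\qquad M_2=X_1\circ X_2,\qquad M_3=X_1\circ X_2\circ X_3. \tag{5}$$

The noise in each entry of $X_r$ has size $\sigma:=\Delta/\sqrt m$, which diverges when $m\ll\Delta^2$. The cut norm averages this noise.

**Lemma 2.** *If $m\ge n$, then for $k=1,2,3$,*

$$\mathbb E\|M_k-X^{\circ k}\|_\square+\sqrt n\;\mathbb E|\langle M_k-X^{\circ k},J\rangle|\lesssim\frac{\sigma}{\sqrt\Delta}+\frac{\sigma^k\sqrt n}{\Delta}.$$

*Proof.* Let $\Theta$ be a fixed matrix with zero diagonal. Then $\sum_{ij}\Theta_{ij}(X_r-X)_{ij}$ is a centered quadratic form in independent subgaussian variables. Its matrix has Frobenius norm $\lesssim\sigma\|\Theta\|_F$ and operator norm $\lesssim\sigma\|\Theta\|_F/\sqrt m$. By the Hanson–Wright inequality [15], with probability at least $1-2e^{-x}$,

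$$n\Delta\,|\langle\Theta,X_r-X\rangle|\lesssim\sigma\|\Theta\|_F\,(\sqrt x+x/\sqrt m). \tag{6}$$

Apply this to the $4^n$ matrices $\Theta\circ st^\top$ with $s,t\in\{\pm1\}^n$, which all have the same Frobenius norm. A union bound, (3) and $m\ge n$ give

$$\mathbb E\|\Theta\circ(X_r-X)\|_\square+\sqrt n\,\mathbb E|\langle\Theta,X_r-X\rangle|\lesssim\frac{\sigma\|\Theta\|_F}{\Delta\sqrt n}. \tag{7}$$

Off the diagonal,

$$M_k-X^{\circ k}=\sum_{r=1}^k\Theta_r\circ(X_r-X),\qquad \Theta_r=X_1\circ\cdots\circ X_{r-1}\circ X^{\circ(k-r)},$$

where the diagonal of $\Theta_r$ is set to zero. By (6), $\mathbb E(X_r)_{ij}^2\lesssim X_{ij}^2+\sigma^2$. Independence of the batches and Lemma 1 then give

$$\mathbb E\|\Theta_r\|_F^2\lesssim\sum_{i\ne j}(X_{ij}^2+\sigma^2)^{k-1}\lesssim n\Delta+n^2\sigma^{2k-2}.$$

Since $\Theta_r$ is independent of batch $r$, we may apply (7) conditionally on it. ∎

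### B. From the cut norm to rankings

Both algorithms produce an estimate $\widetilde A$ and end with the same *ranking step*. Let $\widehat A$ minimize $\|\widehat A-\widetilde A\|_\square$ over the symmetric nonnegative matrices with zero diagonal, row sums at most $\Delta$, and $\bar\alpha\|\widehat A\|_2\le(1-\beta)\Delta$. Compute $\widehat u^\alpha$ from $\widehat A$ by (1), and let $\prec_\alpha$ be the induced ordering. Solving this and later convex programs to inverse-polynomial accuracy is enough for Theorem 1.

**Lemma 3.** *There is $\theta\in(0,1]$, depending only on $\bar\alpha$ and $\beta$, such that for all $\alpha\le\bar\alpha$ and $\tau>0$,*

$$\frac\tau2\operatorname{disc}_\tau(\prec_\alpha,\alpha)\le\frac1n\|\widehat u^\alpha-u^\alpha\|_1\lesssim\|\widetilde A-A\|_\square^{\theta}.$$

*Proof.* A discordant pair has errors at its two nodes whose absolute values sum to more than $\tau$. Summing over pairs gives the first inequality.

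Let $\zeta=\|\widetilde A-A\|_\square$. Since $A$ is feasible, $\|\widehat A-A\|_\square\le2\zeta$. Hence $\|(\widehat A-A)v\|_1\le2n\Delta\zeta$ whenever $\|v\|_\infty\le1$. Both $A/\Delta$ and $\widehat A/\Delta$ are contractions in $\ell_1$ and in $\ell_\infty$. By telescoping, the $j$th terms of the two series (1) differ in $\ell_1$ by at most $2nj\bar\alpha^{j-1}\zeta$. By the spectral constraint, they also differ by at most $2n(1-\beta)^{j-1}$.

Choose $\theta$ with $\bar\alpha^\theta(1-\beta)^{1-\theta}<1$. Use $\min(x,y)\le x^\theta y^{1-\theta}$ and sum over $j$. ∎

### C. Ranking by entrywise squaring

In a sparse graph the background is spread over many small entries, so squaring suppresses it. The third moment is needed only to fix the scale.

> **Algorithm 1: Sparse graphs**
>
> 1. Compute $M_2$ and $M_3$ by (5).
> 2. Let $\widehat c$ minimize $|\langle M_3-tM_2,J\rangle|$ over $t\in[\kappa,L]$.
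> 3. Apply the ranking step to $\widetilde A=M_2/\widehat c^{\,2}$.

**Theorem 2.** *For every graph and every $m\ge n$, Algorithm 1 satisfies*

$$\mathbb E\|\widetilde A-A\|_\square\lesssim\nu+\sqrt{\frac\Delta m}+\frac{\Delta\sqrt n}{m}.$$

*Separately, if $\nu\to0$ and $m\gg\Delta^2\log n$, thresholding $X_1$ at $\kappa/2$ returns $A$ with probability tending to one.*

*Proof.* For $k=2,3$ and $i\ne j$, Lemma 1 gives

$$|X_{ij}^k-c^kA_{ij}|\lesssim\nu\,(A_{ij}+|\Phi_{ij}|).$$

By (2), $\|X^{\circ k}-c^kA\|_\square\lesssim\nu$. Put

$$\zeta=\|M_2-c^2A\|_\square+|\langle M_3-c^3A,J\rangle|.$$

Lemma 2, together with $\sigma\le\sqrt n$, shows that $\mathbb E\zeta$ obeys the claimed bound.

Since $\langle A,J\rangle=\|A\|_\square$, uniformly over $t\in[\kappa,L]$,

$$\langle M_3-tM_2,J\rangle=c^2(c-t)\|A\|_\square+O(\zeta).$$

Comparing $t=\widehat c$ with $t=c$ gives $|\widehat c-c|\,\|A\|_\square\lesssim\zeta$. Therefore

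$$\widetilde A-A=\widehat c^{-2}(M_2-c^2A)+(c^2/\widehat c^{\,2}-1)A$$

has cut norm $\lesssim\zeta$.

For the last claim, eventually $X_{ij}\ge3\kappa/4$ on edges and $X_{ij}\le\kappa/4$ on non-edges. Apply (6) to each entry with $x=3\log n$. ∎

## V. Ranking in Dense Graphs

In a dense graph the entries of $\Phi$ are as large as those of $A$, and squaring no longer separates them. However, $X_{ij}$ equals either $\Phi_{ij}$ or $\Phi_{ij}+c$. Thus

$$X^{\circ2}-S_0\circ X+Q_0=0,\qquad S_0=2\Phi+cJ,\quad Q_0=\Phi\circ(\Phi+cJ). \tag{8}$$

This equation is linear in $S_0$ and $Q_0$, which have bounded factorization norm. We fit it in the cut norm, together with its entrywise product with $X$.

> **Algorithm 2: Dense graphs**
>
> 1. Compute $M_1,M_2,M_3$ by (5), with $\Delta=n$.
> 2. Over $\|S\|_\star\le2L$ and $\|Q\|_\star\le L^2$, find a minimizer $(\widehat S,\widehat Q)$ of
> $$\Psi(S,Q)=\|M_2-S\circ M_1+Q\|_\square+\|M_3-S\circ M_2+Q\circ M_1\|_\square.$$
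> 3. Let $\widehat c^{\,2}$ be the mean off-diagonal entry of $\widehat S^{\circ2}-4\widehat Q$, clipped to $[\kappa^2,L^2]$, and take $\widehat c>0$.
> 4. Apply the ranking step to $\widetilde A=\frac12J+(M_1-\frac12\widehat S)/\widehat c$.

Step 2 is a semidefinite program.

**Theorem 3.** *Let $\Delta=n\le m$. For every graph, every $W$ with entries in $[0,1]$, and every $\delta\in(0,1]$, Algorithm 2 satisfies*

$$\big(\mathbb E\|\widetilde A-A\|_\square\big)^2\lesssim\frac1\delta\left[\sqrt{\frac nm}+\Big(\frac{n^{5/3}}m\Big)^{3/2}+\|A-W\|_\square\right]+\omega(\delta).$$

*Proof.* Put

$$\varepsilon=\max_{k\le3}\|M_k-X^{\circ k}\|_\square,\qquad \zeta^2=\frac{\varepsilon+\|A-W\|_\square}{\delta}+\omega(\delta).$$

We prove the deterministic bound

$$\|\widetilde A-A\|_\square\lesssim\zeta+\|M_1-X\|_\square. \tag{9}$$

The theorem then follows from Lemma 2 and Jensen's inequality, because $\sigma/\sqrt n=\sqrt{n/m}$ and $\sigma^3/\sqrt n=(n^{5/3}/m)^{3/2}$.

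*The fitted equation holds in the cut norm.* Define $\Psi_0$ like $\Psi$, with $X^{\circ k}$ in place of $M_k$. By (2), $|\Psi-\Psi_0|\lesssim\varepsilon$ on the feasible set. The pair $(S_0,Q_0)$ is feasible by Lemma 1, and $\Psi_0(S_0,Q_0)=0$ by (8). Hence $\Psi_0(\widehat S,\widehat Q)\lesssim\varepsilon$.

Let $U=\widehat S-S_0$ and $V=\widehat Q-Q_0$, which have bounded factorization norms. The residual

$$R=X^{\circ2}-\widehat S\circ X+\widehat Q=V-U\circ X$$

then satisfies $\|R\|_\square+\|R\circ X\|_\square\lesssim\varepsilon$.

*The fitted equation holds in mean square.* This is where the third moment is used:

$$\langle R,R\rangle=\langle R,V\rangle-\langle R\circ X,U\rangle\lesssim\varepsilon. \tag{10}$$

*The fitted coefficients are correct.* Write $R=Z-cU\circ A$, where $Z=V-U\circ\Phi$ has bounded factorization norm. Since $A\circ A=A$,

$$\langle R,R\rangle=\langle Z,Z\rangle+\langle A,\;c^2U^{\circ2}-2cU\circ Z\rangle.$$

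Replacing $A$ by $W$ changes the right-hand side by $O(\|A-W\|_\square)$. After this replacement, each summand has the form

$$z^2+w(c^2u^2-2cuz)=(z-cuw)^2+c^2u^2w(1-w).$$

Together with (10), this gives

$$\langle W\circ(J-W),U^{\circ2}\rangle\lesssim\varepsilon+\|A-W\|_\square.$$

The entries of $U$ are bounded, so $\langle U,U\rangle\lesssim\zeta^2$. Since $V=R+U\circ X$ and $|X_{ij}|\le L$, also $\langle V,V\rangle\lesssim\zeta^2$.

*The graph is recovered in the cut norm.* We have $S_0^{\circ2}-4Q_0=c^2J$. The Cauchy–Schwarz inequality therefore gives $|\widehat c-c|\lesssim\zeta$, and with (2) it gives $\|U\|_\square\lesssim\zeta$. Comparing step 4 with the identity $A=\frac12J+(X-\frac12S_0)/c$ proves (9). ∎

**Remark 1 (Other features).** Algorithm 2 recovers the labeled graph in the cut norm. With $m\gg n^{5/3}$ signals it therefore estimates every feature that is continuous in that norm, such as subgraph densities and the density of edges between any two large sets of nodes.

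## VI. The Cost of Losing the Phase

### A. Matching lower bounds

**Theorem 4.** *Suppose that either*

- *(a) $\log n\ll\Delta\ll n$ and $m\ll\min\{\Delta^2,\Delta\sqrt n\}$, or*
- *(b) $\Delta=n$ and $m\ll n^{5/3}$.*

*Let the input be Gaussian and $\mathcal H(x)=1+12x$. There is a random graph, which with probability tending to one is sparse in case (a) and dense in case (b), such that for each fixed $\alpha\in[0,2]$, every ordering computed from the signals satisfies*

$$\mathbb E\operatorname{disc}_{1/50}(\prec,\alpha)\ge\frac1{36}-o(1).$$

*Proof.* In case (b), put all nodes in one group. In case (a), let $N_0=\min\{n,\lceil\max(m,\Delta^{3/2})\rceil\}$ and split the nodes into groups of sizes between $N_0$ and $2N_0$. In case (a), each group size $N$ then satisfies

$$\Delta\ll N\ll\Delta^2,\qquad m\ll\Delta\sqrt N.$$

Extra signals can only help, so we may raise $m$ to be at least every group size. This preserves these relations and the hypotheses on $m$.

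Give the nodes independent labels $z_i\in\{1,2,3\}$ with probabilities $\frac16,\frac13,\frac12$, and let $\Pi$ be the diagonal matrix of these probabilities. Set

$$B=\frac1{15}\begin{pmatrix}9&9&6\\9&6&9\\6&9&1\end{pmatrix}=\frac{ff^\top}{15}-\frac{gg^\top}{5},\qquad f=\begin{pmatrix}3\\3\\2\end{pmatrix},\quad g=\begin{pmatrix}0\\1\\-1\end{pmatrix}.$$

Within a group of size $N$, join $i$ and $j$ independently with probability $\rho B_{z_iz_j}$, where $\rho=\Delta/N$. There are no edges between groups. Direct calculation gives

$$B\Pi f=\tfrac{13}{30}f,\qquad B\Pi g=-\tfrac16g,\qquad B(e_1-e_2)=\tfrac15g. \tag{11}$$

Thus labels 1 and 2 differ along an eigenvector on which the filter has response $\mathcal H(-\frac16)=-1=-\mathcal H(0)$.

Let $B_z=(B_{z_iz_j})_{ij}$. Since $\Delta\gg\log n$, the Chernoff and matrix Bernstein inequalities [16] show that, with probability tending to one, the following hold in every group:

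- The degrees are at most $\Delta$, and $\chi\lesssim\rho\Delta+\log n$.
- The label frequencies are within $o(1)$ of their probabilities.
- $\|A/\Delta-B_z/N\|_2=o(1)$.

So the graph is in the required class, with $W=B_z$ in case (b). The eigenvalues of $A/\Delta$ are within $o(1)$ of $\{\frac{13}{30},0,-\frac16\}$, which permits $\bar\alpha=2$ and $\beta=\frac1{10}$.

It also follows that all but $o(n)$ nodes have $u_i^\alpha=v_{z_i}+o(1)$, where $v=B\Pi(I-\alpha B\Pi)^{-1}\mathbf 1$. By (11),

$$v_2-v_1=-\frac{g^\top\Pi\mathbf 1}{5(1+\alpha/6)}=\frac1{30+5\alpha}\ge\frac1{40}. \tag{12}$$

Nodes of label 2 are therefore more central than nodes of label 1. The next lemma says that the signals cannot tell them apart.

**Lemma 4.** *Fix a node $i$. Condition on all other labels and on all edges not incident to $i$. Let $\mathbb P_s$ be the law of the signals when also $z_i=s$. Then $\mathbb E\operatorname{TV}(\mathbb P_1,\mathbb P_2)\to0$, uniformly in $i$.*

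We prove the lemma below. Fixing one more label increases this expectation by a factor of at most 6. Changing one label at a time thus shows that the laws of the signals given $(z_i,z_j)=(1,2)$ and given $(z_i,z_j)=(2,1)$ are $o(1)$ apart in total variation.

The events $i\prec j$ and $j\prec i$ are disjoint. Hence the two conditional probabilities of failing to rank the label-2 node higher sum to at least $1-o(1)$. Each configuration has probability $1/18$. Summing over the $\binom n2$ pairs and using (12) proves the theorem. ∎

*Proof of Lemma 4.* Only the group containing $i$ matters. Let $A_0$ be its adjacency matrix without $i$, and let $a$ be the indicator vector of the neighbors of $i$. Put

$$t=12/\Delta,\qquad C_0=(I+tA_0)^2,\qquad G=2I+tA_0.$$

The covariance on the group is

$$C=\begin{pmatrix}C_0+t^2aa^\top&tGa\\ta^\top G&1+t^2\|a\|_2^2\end{pmatrix}.$$

With probability tending to one, $\|a\|_2^2\le\Delta$, $\|G\|_2\lesssim1$, and the eigenvalues of $C$ and $C_0$ lie in $[\frac34,40]$. Given $z_i=s$, write $a=\mu_s+\xi_s$. Here $(\mu_s)_j=\rho B_{sz_j}$, and $\xi_s$ has independent centered entries.

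*Step 1: The sign flip hides the mean.* By (11), $\mu_1-\mu_2=\rho g_z/5$, where $g_z=(g_{z_j})_{j\ne i}$. With $B_z$ restricted to the nodes other than $i$,

$$Gg_z=\Big(2g_z+\frac{12}NB_zg_z\Big)+t(A_0-\rho B_z)g_z.$$

The label frequencies fluctuate by $O_P(N^{-1/2})$, so (11) shows that the first term has norm $O_P(1)$. The second has expected squared norm $\lesssim t^2N\Delta\lesssim N/\Delta$. Since $t\rho=12/N$ and $N\ge\Delta$,

$$\|tG(\mu_1-\mu_2)\|_2=O_P(1/\Delta). \tag{13}$$

*Step 2: Reduction to a regression.* Put $b=tG(\mu_1+\xi_s)$ and

$$C'=\begin{pmatrix}C_0&b\\b^\top&1+b^\top C_0^{-1}b\end{pmatrix}.$$

Both $t^2\|a\|_2^2$ and $\|b\|_2^2$ are $O_P(1/\Delta)$. With (13), this gives $\|C-C'\|_F=O_P(1/\Delta)$ for $s=1,2$.

The symmetrized Kullback–Leibler divergence of two centered Gaussians satisfies

$$\tfrac12\operatorname{tr}\big[(C^{-1}-C'^{-1})(C'-C)\big]\le\tfrac12\|C^{-1}\|_2\|C'^{-1}\|_2\|C-C'\|_F^2. \tag{14}$$

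Since $m\ll\Delta^2$, Pinsker's inequality shows that replacing $C$ by $C'$ changes each $\mathbb P_s$ by $o(1)$ in expected total variation.

Under $C'$, the signals at the other nodes form a matrix $Y$ with independent $\mathcal N(0,C_0)$ rows, independent of $a$ and $s$. The $m$ observations at node $i$ are

$$F(\mu_1+\xi_s)+\mathcal N(0,I_m),\qquad F=tYC_0^{-1}G.$$

Since $m\ge N$, the standard bound on the norm of a Gaussian matrix [16] gives $\|F\|_2\le1/h$ with probability tending to one. Here $h$ is a constant multiple of $\Delta/\sqrt m$, so $h\to\infty$.

On this event the observations can be simulated from $\xi_s+\mathcal N(0,h^2I)$. Multiply by $F$, then add $F\mu_1$ and independent $\mathcal N(0,I-h^2FF^\top)$ noise. It remains to compare the two product laws of $\xi_s+\mathcal N(0,h^2I)$.

*Step 3: Moment matching.* For centered variables $\xi,\xi'$ with values in $[-1,1]$ and for $h\ge1$,

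$$\operatorname{KL}\big(\xi+\mathcal N(0,h^2)\,\big\|\,\xi'+\mathcal N(0,h^2)\big)\le\sqrt e\sum_{k\ge2}\frac{(\mathbb E\xi^k-\mathbb E\xi'^k)^2}{k!\,h^{2k}}. \tag{15}$$

Appendix A gives the short proof.

In case (a), each moment in (15) has absolute value at most $\rho$. Summing over coordinates bounds the divergence by a constant times

$$\frac{N\rho^2}{h^4}\lesssim\frac{m^2}{N\Delta^2}\to0.$$

In case (b), $\rho=1$. In every column of $B$, the first two entries are equal or sum to one. The second moments therefore agree, and the divergence is at most a constant times

$$\frac n{h^6}\lesssim\frac{m^3}{n^5}\to0.$$

Pinsker's inequality completes the proof. ∎

The last step explains why the dense threshold exceeds the value $n^{3/2}$ suggested by the sparse formula. Edges of probabilities $w$ and $1-w$ have the same variance, so a third moment is needed to distinguish them.

**Remark 2 (Comparison with other tasks).** For a fixed polynomial filter, toggling one edge changes $C_y$ by $O(1/\Delta)$ in Frobenius norm. Suppose that the input is Gaussian and the eigenvalues of $C_y$ are bounded below. Then (14) shows that the edge cannot be tested when $m\ll\Delta^2$, even if the rest of the graph is known. In contrast, PCA recovers the eigenvector centrality of the dense example as soon as $m\gg n$. In that single model, eigenvector centrality, Katz centrality and edges thus become accessible at $n$, $n^{5/3}$ and no fewer than $n^2$ signals.

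### B. Filters that hide no frequency

The lower bound uses a nonzero eigenvalue at which $|\mathcal H|$ equals $|\mathcal H(0)|$. Without such a coincidence the exponent drops, even if the filter remains unknown.

**Proposition 1.** *Suppose that, in addition to Assumption 1,*

$$|\mathcal H(x)^2-\mathcal H(0)^2|\ge\kappa|x|$$

*at every eigenvalue $x$ of $A/n$. Then Problem 1 is solvable for dense graphs when $m\gg n^{4/3}$.*

The proof is in Appendix B.

## VII. Discussion

Katz rankings survive the loss of phase because edges are binary, which constrains the entrywise moments of the covariance. The resulting thresholds are $\Delta\sqrt n$ and $n^{5/3}$. In the worst case, knowing the filter does not lower them.

The results concern unweighted graphs, and they control all but a vanishing fraction of the well-separated pairs. Assumption 1 excludes filters with no one-hop term in the covariance, including the response $\sqrt{|x|}$ used in the experiments of [1]. The dense class excludes graphs in which a positive fraction of the pairs lie in large empty or complete blocks.

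Three questions remain. The first is whether $n^{4/3}$ in Proposition 1 is optimal. The second is whether the logarithm for $\Delta\le\sqrt n$ is necessary. The third is how many signals are needed to order *every* well-separated pair correctly, as required by the viable thresholds of [1].

## Appendix A: Proof of (15)

We follow [11], [12]. Divide both variables by $h$. Relative to the standard normal law, the density of $\xi/h+\mathcal N(0,1)$ is

$$p(x)=\mathbb E\,e^{x\xi/h-\xi^2/(2h^2)}=\sum_{k\ge0}\frac{\mathbb E\xi^k}{k!\,h^k}\mathrm{He}_k(x).$$

The Hermite polynomials $\mathrm{He}_k$ are orthogonal under the normal law, with squared norms $k!$. Define $p'$ from $\xi'$ in the same way. Jensen's inequality gives $p'\ge e^{-1/2}$. The Kullback–Leibler divergence is at most the normal expectation of $(p-p')^2/p'$. Orthogonality now gives (15). ∎

## Appendix B: Proof of Proposition 1

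We average the matrices $M_k$ over a weakly regular partition, in the spirit of Frieze and Kannan [17]. Fix $\eta>0$ and reserve a fourth batch, with sample covariance $\widehat C$.

*The partition.* We have $\|\widehat C-C_y\|_2=O_P(\sqrt{n/m})$ [16] and $|X_{ij}|\le L$. Hence $n\widehat C-(\operatorname{tr}\widehat C)I$ is within $o_P(n)$ of $X$ in operator norm. So is its nearest symmetric matrix $X'$ with entries in $[-L,L]$.

The matrix $X'$ has at most $L^2/\eta^2$ eigenvalues of modulus at least $\eta n$. Their unit eigenvectors have entries at most $L/(\eta\sqrt n)$. Classify the nodes by these entries, rounded to multiples of $\eta^3/(L^3\sqrt n)$. This gives at most $q=q(\eta,L)$ classes. The projector $P$ that averages within classes satisfies $\|X'(I-P)\|_2\le2\eta n$.

*The bias.* The hypothesis says that $X^2\succeq\kappa^2A^2$. Thus $\|A(I-P)\|_2\le3\eta n/\kappa$ with probability tending to one. Using $\Phi=A\Gamma A/n$ and $\|A\|_F\le n$, we obtain

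$$\|\Phi-P\Phi P\|_F\lesssim\eta n,\qquad \|A-PAP\|_\square\lesssim\eta+1/n.$$

Averaging does not increase $\|\cdot\|_\star$. In the identity

$$X^{\circ k}=\Phi^{\circ k}+\big((\Phi+cJ)^{\circ k}-\Phi^{\circ k}\big)\circ A,$$

replace $\Phi$ by $P\Phi P$ and then $A$ by $PAP$. By (2), this puts $X^{\circ k}$ within $O(\eta+1/n)$ of a block-constant matrix in the cut norm. Let $Y_k$ be $X^{\circ k}$ with its diagonal set to zero. Diagonals of bounded matrices contribute $O(1/n)$, so

$$\|PY_kP-X^{\circ k}\|_\square\lesssim\eta+1/n.$$

*The noise.* Deleting the diagonal at most doubles $\|\cdot\|_\star$. Grothendieck's inequality therefore bounds $\|P(M_k-Y_k)P\|_\square$ by a constant times the maximum of $\langle M_k-Y_k,st^\top\rangle$ over sign vectors that are constant on classes. There are at most $4^q$ such pairs, and they are independent of $M_k$. The proof of Lemma 2, with this smaller union bound, gives for fixed $q$

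$$\mathbb E\|P(M_k-Y_k)P\|_\square\lesssim\sqrt q\,\frac{\sigma+\sigma^k}{n}.$$

For $k\le3$ this tends to zero when $m\gg n^{4/3}$.

Run Algorithm 2 with $PM_kP$ in place of $M_k$. The deterministic bound (9) applies with $\varepsilon=O(\eta)+o_P(1)$. Let $\eta\to0$ sufficiently slowly and apply Lemma 3. The discordance is at most one, so it also tends to zero in expectation. ∎
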